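\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ha}{{\hat{a}}}
\newcommand{\hF}{{\hat{F}}}

\title{Data-driven Newsvendor: The Spectrum of Regrets\\ from One Order Statistic and One Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Ma showed that with $n$ samples from a demand distribution with clustering exponent $\beta$, the best achievable Newsvendor regret has order $n^{-\frac{\beta+2}{2\beta+2}}$.
Their result covers additive and multiplicative regret, both with high probability and in expectation.
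We give a short proof of all these bounds, under the same hypotheses and with equal or better constants.
For the upper bounds, the main part of the regret is at most a power of the error of one uniform order statistic.
That power never exceeds 2, so Jensen's inequality turns a single second moment into the expected rate for every $\beta$.
For the lower bounds, a biased coin is already a hard instance for every $\beta$, once its two values are placed at the right distance.

\textbf{Keywords}: Newsvendor, sample average approximation, clustered distributions, order statistics
\end{abstract}

\section{Introduction}

A Newsvendor stocks a quantity $a\ge0$ before seeing a random demand $Z\ge0$, and then pays
$$\ell(a,Z)=q\max\{Z-a,0\}+(1-q)\max\{a-Z,0\},$$
where $q\in(0,1)$ is known.
Suppose that $Z$ has CDF $F$ and finite mean $\mu$, and write $F^{-1}(u)=\inf\{a:F(a)\ge u\}$.
The expected loss $L(a)=\bE[\ell(a,Z)]$ attains its minimum $L^*$ at $a^*=F^{-1}(q)$.
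The \textit{additive regret} of a decision $a$ is $R(a)=L(a)-L^*$, and its \textit{multiplicative regret} is $R(a)/L^*$.

A data-driven Newsvendor sees only $n$ independent samples from $F$.
The Sample Average Approximation (SAA) algorithm forms their empirical CDF $\hF$ and stocks $\ha=\hF^{-1}(q)$.
Its regret has been studied since \citet{levi2007}, and \citet{chen2024} determined how the rate of convergence depends on the shape of $F$ near $a^*$.
Our purpose is to prove their result more simply.

\subsection{Existing and New Results}

The rate is governed by the following condition.

\begin{definition}[\citealp{chen2024}]
Let $\beta\in[0,\infty]$ and $\gamma,\zeta>0$. We call $F$ \textit{$(\beta,\gamma,\zeta)$-clustered} if
\begin{align}\label{eqn:clustered}
|a-a^*|\le\frac1\gamma|F(a)-q|^{\frac1{\beta+1}}\qquad\text{whenever }|a-a^*|\le\zeta.
\end{align}
\end{definition}

Throughout the paper we abbreviate
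$$p=1+\frac1{\beta+1}\in[1,2],\qquad \kappa=(\gamma\zeta)^{\beta+1},\qquad r=\min\{q,1-q\},$$
and we keep the standing assumption $\gamma\zeta\le r^{p-1}$ of Chen and Ma.
When $\beta=\infty$, condition~\eqref{eqn:clustered} places no restriction on $F$, and we read $p=1$ and $\kappa=0$.
As in their work, the multiplicative upper bounds for $\beta<\infty$ also assume, for some $\tau>0$, that
\begin{align}\label{eqn:tau}
F(a^*-\zeta)\ge\tau\qquad\text{and}\qquad F(a^*+\zeta)\le1-\tau.
\end{align}

The main result of \citet[Table~1]{chen2024} is that both regrets of SAA are $O((\log(1/\delta)/n)^{p/2})$ with probability $1-\delta$ and $O(n^{-p/2})$ in expectation, while every algorithm incurs $\Omega(n^{-p/2})$ with probability at least $1/3$ on some clustered distribution.
We reprove every entry of that table, with its explicit constants and ranges of $n$.
Table~\ref{tab:outline} gives the correspondence.\footnote{Theorem numbers refer to the revised arXiv version of their paper. We do not revisit their Theorem~7, a supplementary lower bound for continuous demand at $\beta=0$.}

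\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
& \citet{chen2024} & This paper & Our constants\\
\hline
High-probability upper bounds & Theorems 2 and 3 & Theorem~\ref{thm:hp} & equal or better\\
Expectation upper bounds & Theorems 4 and 5 & Theorem~\ref{thm:exp} & equal or better\\
Lower bounds & Theorems 6 and 8 & Theorem~\ref{thm:low} & better by a factor of 4\\
\hline
\end{tabular}
\caption{Each row covers additive and multiplicative regret, for all $\beta\in[0,\infty]$.}
\label{tab:outline}
\end{table}

\paragraph{Technical highlights.}
The first simplification concerns expected regret.
Following \citet{lin2022}, Chen and Ma take expectations first and then integrate tail bounds along the demand axis.
This involves up to five regions, a case distinction on $n$, and a separate decomposition for $\beta=\infty$.
We integrate first.
On every sample path, the regret accumulated near $a^*$ is at most $|U-q|^p/\gamma$, where $U$ is a uniform order statistic whose law does not involve $F$.
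Since $p\le2$, the mean and variance of $U$ finish this part for all $\beta$ at once, with no exponential tail bound.
Far from $a^*$ we use the variance of $\hF$, an idea taken from their application of Chebyshev's inequality.

The second simplification concerns the lower bounds.
Their hard CDFs rise linearly between two atoms, and are compared through Hellinger distance and a coupling.
The linear piece turns out to be unnecessary.
A CDF that equals $q\pm\eps$ between two atoms is clustered as soon as the atoms are within $\eps^{p-1}/\gamma$ of each other.
What remains is to guess the bias of a coin, which we handle with the Cauchy--Schwarz inequality.

The other ingredients streamline existing arguments.
Our high-probability proof follows \citet{levi2007} and Chen and Ma in bounding the regret by the area of a rectangle.
Working with $U$ removes the left and right cases, and the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} used by Chen and Ma is not needed.
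The estimate $L^*\ge\zeta\tau$, the outer atoms of mass $\tau$ in the multiplicative lower bound, and the short derivation of the exact formula~\eqref{eqn:exact} are all theirs, and are included with proofs.

\paragraph{High-level takeaway.}
Sampling displaces the quantile level by about $1/\sqrt n$, whatever the distribution.
The exponent $\beta$ enters only through the deterministic conversion of this displacement into cost, in the upper and lower bounds alike.

\subsection{Further Related Work}

\paragraph{Other routes to the same exponent.}
\citet{lyu2024} treat general convex costs by comparing true and empirical gradients at the SAA decision, and their revised version extends this method to the clustered setting.
Our $|U-q|$ plays the role of their gradient error, with the advantage that its law is explicit.
For bounded distributions, \citet{steinwart2011} introduced a condition close to~\eqref{eqn:clustered}, a quantile of type $\beta+2$.
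The exponent $p/2$ appears when their variance bound is inserted into their oracle inequality for kernel methods.

\paragraph{Bernoulli demand.}
For unrestricted distributions, \citet{besbes2023} proved that Bernoulli demand is the worst case for the expected multiplicative regret of SAA, and formula~\eqref{eqn:exact} is due to them.
An earlier lower bound at the slow rate for discrete demand appears in \citet{besbes2013}.
Chen and Ma compute clustering parameters of scaled Bernoulli distributions among their examples, but do not use these distributions for their lower bounds.

\paragraph{Classical tools.}
The reduction to uniform order statistics is standard \citep{david2003}. It is used, for example, for empirical transport distances \citep{bobkov2019} and in conformal prediction \citep{humbert2024}.
Our testing step is the $\chi^2$ form of Le Cam's two-point method \citep[Ch.~2]{tsybakov2009}.

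\section{Preliminaries}

All integrals are over subsets of $[0,\infty)$, with respect to Lebesgue measure, which we denote by $|\cdot|$.
Define
$$g(z)=|F(z)-q|,\qquad m(z)=\min\{(1-q)F(z),\,q(1-F(z))\},$$
and let $I(a)=[\min\{a,a^*\},\max\{a,a^*\})$.
Writing $\ell(a,Z)$ as an integral of indicators gives $L(a)=\int_0^a(1-q)F+\int_a^\infty q(1-F)$.
Since $F(z)<q$ exactly when $z<a^*$, we obtain the first two of the identities
\begin{align}\label{eqn:areas}
R(a)=\int_{I(a)}g,\qquad L^*=\int_0^\infty m,\qquad \mu=\int_0^\infty(1-F),
\end{align}
and the third is the tail formula for the mean. The integrands satisfy
\begin{align}\label{eqn:pointwise}
1-F\ge1-q-g,\qquad 2m\ge r-g,\qquad m\ge rF(1-F).
\end{align}
The outer two inequalities are immediate. The middle one follows from $m\ge q(1-q)-(1-r)g=(1-r)(r-g)$, together with $m\ge0$ and $1-r\ge\frac12$.

\paragraph{Reduction to one order statistic.}
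We generate the samples as $Z_i=F^{-1}(U_i)$, with $U_1,\ldots,U_n$ independent and uniform on $(0,1)$.
Let $U$ be the $k$-th smallest of the $U_i$, where $k=\lceil nq\rceil$, and put
$$D=|U-q|,\qquad I=I(\ha).$$
We quote two textbook facts.
First, $U$ has the $\mathrm{Beta}(k,n+1-k)$ law, with mean $\frac k{n+1}$ and variance $\frac{k(n+1-k)}{(n+1)^2(n+2)}\le\frac1{4(n+2)}$ \citep{david2003}.
Second, for $t>0$, each of the events $\Bin(n,u)\ge n(u+t)$ and $\Bin(n,u)\le n(u-t)$ has probability at most $e^{-2nt^2}$ \citep{hoeffding1963}.

\begin{lemma}\label{lem:D}
The following hold for every $F$ and every $n\ge1$.
\begin{enumerate}
\item[(a)] If $z\in I$, then $g(z)\le D$ and $g(z)\le|\hF(z)-F(z)|$.
\item[(b)] $\Pr[D>t]\le2e^{-2nt^2}$ for all $t>0$.
\item[(c)] $\bE[D^2]\le\frac1{en}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
(a) Since $F^{-1}(u)\le z$ if and only if $u\le F(z)$, we have
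\begin{align}\label{eqn:switch}
\ha\le z\iff q\le\hF(z)\iff U\le F(z),\qquad\text{whereas}\qquad a^*\le z\iff q\le F(z).
\end{align}
A point $z$ is in $I$ when exactly one of $\ha\le z$ and $a^*\le z$ holds.
In that case $F(z)$ lies between $U$ and $q$, and $q$ lies between $\hF(z)$ and $F(z)$.

(b) If $U<q-t$, then at least $nq$ of the $U_i$ are below $q-t$. If $U>q+t$, then fewer than $nq$ are below $q+t$. Each event is either impossible or covered by Hoeffding's inequality.

(c) The mean of $U$ is within $\frac1{n+1}$ of $q$, so $n\bE[D^2]\le\frac n{4(n+2)}+\frac n{(n+1)^2}$.
This equals $\frac13$ for $n=1$ and $\frac{25}{72}$ for $n=2$, and is at most $\frac{n+4}{4(n+2)}\le\frac7{20}$ for $n\ge3$. All three numbers are below $\frac1e$.
\end{proof}

\paragraph{Consequences of the assumptions.}
Let $F$ be clustered with $\beta<\infty$, and let $W=\{z\ge0:|z-a^*|\le\zeta\}$. Then
\begin{align}\label{eqn:key}
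\int_{I\cap W}g\le\frac{D^p}\gamma,\qquad\text{and}\qquad g\ge\kappa\ \text{ outside }W.
\end{align}
Indeed, every $z\in I\cap W$ has $g(z)\le D$, and hence $|z-a^*|\le D^{p-1}/\gamma$ by~\eqref{eqn:clustered}.
As $I$ lies on one side of $a^*$, this gives $|I\cap W|\le D^{p-1}/\gamma$ and the first claim.
The second follows from~\eqref{eqn:clustered} at $a^*\pm\zeta$ and the monotonicity of $F$.

If~\eqref{eqn:tau} holds with $\tau>0$, then $a^*\ge\zeta$, and $m$ is at least $(1-q)\tau$ on the left half of $W$ and at least $q\tau$ on the right half. Therefore
\begin{align}\label{eqn:denominator}
L^*\ge\int_Wm\ge\zeta\tau.
\end{align}

\section{High-probability Upper Bounds}

All four high-probability bounds hold on one event.

\begin{theorem}\label{thm:hp}
Fix $\delta\in(0,1)$ and let $\eta=\sqrt{\log(2/\delta)/(2n)}$. The following hold with probability at least $1-\delta$.

If $\beta<\infty$, $F$ is $(\beta,\gamma,\zeta)$-clustered, and $\eta<\kappa$, then
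$$R(\ha)\le\frac{\eta^p}\gamma,\qquad\text{and under~\eqref{eqn:tau},}\qquad R(\ha)\le\frac{\eta^p}{\gamma\zeta\tau}\,L^*.$$

If $\beta=\infty$, so that $F$ is arbitrary, then
$$R(\ha)\le\frac{\eta}{1-q-\eta}\,\mu\ \text{ when }\eta<1-q,\qquad\text{and}\qquad R(\ha)\le\frac{2\eta}{r-\eta}\,L^*\ \text{ when }\eta<r.$$
\end{theorem}

Three of these are exactly the bounds of \citet[Thms.~2 and~3]{chen2024}, with their conditions on $n$ expressed through $\eta$.
Their remaining bound is $2\eta\mu/(1-q)$ for $\eta\le(1-q)/2$, which our third bound implies.

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
By Lemma~\ref{lem:D}, with probability at least $1-\delta$ we have $D\le\eta$, and so $g\le\eta$ on $I$.

For $\beta<\infty$, the assumption $\eta<\kappa$ forces $I\subseteq W$. The two bounds now follow from~\eqref{eqn:key} and~\eqref{eqn:denominator}.

For $\beta=\infty$, we use $R(\ha)\le\eta|I|$. Integrating the first two inequalities of~\eqref{eqn:pointwise} over $I$ gives $(1-q-\eta)|I|\le\mu$ and $(r-\eta)|I|\le2L^*$, as required.
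\end{proof}

\section{Expectation Upper Bounds}

The expectation bounds hold for every $n\ge1$ and use only second moments.
To state the exact formula among them, let $\pi(u)=\Pr[\Bin(n,u)\ge nq]$ for $u<q$, and $\pi(u)=\Pr[\Bin(n,u)<nq]$ for $u\ge q$.

\begin{theorem}\label{thm:exp}
If $\beta<\infty$ and $F$ is $(\beta,\gamma,\zeta)$-clustered, then
$$\bE[R(\ha)]\le\frac{(en)^{-p/2}}\gamma+\frac\mu{n\kappa},\qquad\text{and under~\eqref{eqn:tau},}\qquad
\bE[R(\ha)]\le\max\left\{\frac{(en)^{-p/2}}{\gamma\zeta\tau},\frac1{n\kappa r}\right\}L^*.$$

If $\beta=\infty$, so that $F$ is arbitrary, then $\bE[R(\ha)]\le\dfrac{2\mu}{(1-q)\sqrt n}$. Moreover,
\begin{align}\label{eqn:exact}
\sup_{F:\,0<L^*<\infty}\frac{\bE[R(\ha)]}{L^*}=\sup_{0<u<1}\frac{|u-q|\,\pi(u)}{\min\{(1-q)u,\,q(1-u)\}}\le\frac2{r^2\sqrt n}.
\end{align}
\end{theorem}

This implies \citet[Thms.~4 and~5]{chen2024}.
Where we have $(en)^{-p/2}=(2/\sqrt e)^p(2\sqrt n)^{-p}$, they have $2(p-1+1/\sqrt e)(2\sqrt n)^{-p}$.
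Our coefficient is convex in $p$ and is at most theirs at $p=1$ and $p=2$, hence also in between.
Their additive bounds have $(1+q)\mu$ in place of $\mu$ for $\beta<\infty$, and $2+1/\sqrt e$ in place of $2$ for $\beta=\infty$.
For the rate in~\eqref{eqn:exact} they refer to \citet{besbes2023}, whereas here it comes from the same inequality as the other bounds.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Suppose that $g\ge t>0$ outside a measurable set $S\subseteq[0,\infty)$.
On $I\setminus S$, Lemma~\ref{lem:D}(a) gives $g\le g^2/t\le(\hF-F)^2/t$.
Since $\bE[(\hF-F)^2]=F(1-F)/n$ at each point, Tonelli's theorem yields
\begin{align}\label{eqn:split}
\bE[R(\ha)]\le\bE\left[\int_{I\cap S}g\right]+\frac1{nt}\int_{S^c}F(1-F).
\end{align}

\paragraph{Case 1: $\beta<\infty$.}
Take $S=W$ and $t=\kappa$. By~\eqref{eqn:key}, Jensen's inequality, and Lemma~\ref{lem:D}(c), the first term of~\eqref{eqn:split} is at most
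$$\frac{\bE[D^p]}\gamma\le\frac{\bE[D^2]^{p/2}}\gamma\le\frac{(en)^{-p/2}}\gamma.$$
The second term is at most $\mu/(n\kappa)$, which proves the additive bound.
Under~\eqref{eqn:tau}, we use~\eqref{eqn:denominator} and $F(1-F)\le m/r$ to get
$$\bE[R(\ha)]\le\frac{(en)^{-p/2}}{\gamma\zeta\tau}\int_Wm+\frac1{n\kappa r}\int_{W^c}m,$$
and the two integrals sum to $L^*$.

\paragraph{Case 2: $\beta=\infty$.}
Take $S=\{z\ge0:g(z)<t\}$. The first term of~\eqref{eqn:split} is at most $|S|\,\bE[D]\le|S|/\sqrt n$, so
$$\sqrt n\,\bE[R(\ha)]\le|S|+\frac1t\int_{S^c}F(1-F).$$
For $t=(1-q)/2$, we have $1-F\ge t$ on $S$ by~\eqref{eqn:pointwise}, so the right side is at most $\mu/t$.
For $t=r/2$, we have $m\ge r/4\ge rt$ on $S$ and $F(1-F)\le m/r$ everywhere, so the right side is at most $L^*/(rt)$.
These are the two stated inequalities.

It remains to prove the equality in~\eqref{eqn:exact}. Let $\rho$ be the supremum over $u$.
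By~\eqref{eqn:switch} we have $\Pr[z\in I]=\pi(F(z))$, and also $\pi(0)=\pi(1)=0$. Hence
$$\bE[R(\ha)]=\int_0^\infty g(z)\,\pi(F(z))\,dz\le\rho\int_0^\infty m=\rho L^*.$$
Conversely, the distribution with mass $u$ at $0$ and mass $1-u$ at $1$ has $F=u$ on $[0,1)$, so it attains the ratio indexed by $u$.
\end{proof}

\section{Additive and Multiplicative Lower Bounds}

One family of discrete distributions gives both lower bounds.

\begin{theorem}\label{thm:low}
Fix $\beta\in[0,\infty]$ and $\tau\in[0,r)$ with $\tau\le r-\kappa$, and let $\eps=\frac{(q-\tau)(1-q-\tau)}{3\sqrt n}$.
Let $A$ be the decision of any algorithm, possibly randomized, that sees $n$ samples.
\begin{enumerate}
\item[(a)] For $\tau=0$, there is a $(\beta,\gamma,\zeta)$-clustered distribution on two points of $[0,1]$ for which
$$\Pr\left[R(A)\ge\frac{\eps^p}{2\max\{\gamma,1\}}\right]\ge\frac13.$$
\item[(b)] There is a $(\beta,\gamma,\zeta)$-clustered distribution satisfying~\eqref{eqn:tau} for which
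$$\Pr\left[\frac{R(A)}{L^*}\ge\frac{\eps^p}{4\gamma\zeta\tau+2q(1-q)}\right]\ge\frac13.$$
\end{enumerate}
In each case, the expected regret is therefore at least one third of the displayed threshold.
\end{theorem}

Both thresholds have order $n^{-p/2}$, and are four times those of \citet[Thms.~6 and~8]{chen2024}.
Their statement formally allows $\tau=r$ when $\beta=\infty$, but its threshold is then zero.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $s\ge0$ and $0<H\le\eps^{p-1}/\gamma$ be parameters, chosen at the end.
For $\theta\in\{-\eps,0,\eps\}$, let $P_\theta$ place the masses
$$\tau,\quad q-\tau+\theta,\quad 1-q-\tau-\theta,\quad\tau\qquad\text{at the points}\qquad 0,\quad s,\quad s+H,\quad 2s+H.$$
Its CDF equals $q+\theta$ on $J=[s,s+H)$, is at most $\tau$ to the left of $J$, and is at least $1-\tau$ to the right of $J$.
Thus $a^*=s$ under $P_\eps$, and $a^*=s+H$ under $P_{-\eps}$.

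\paragraph{Checking that $P_{\pm\eps}$ are clustered.}
We may assume $\beta<\infty$. For $a\in J$, we have $|a-a^*|\le H\le g(a)^{p-1}/\gamma$.
For $a\notin J$, we have $g(a)\ge r-\tau\ge\kappa$, so $g(a)^{p-1}/\gamma\ge\zeta$.
This verifies~\eqref{eqn:clustered}.

\paragraph{Tilting the coin against the algorithm.}
Under $P_0$, one of the events $\{A\ge s+H/2\}$ and $\{A\le s+H/2\}$ has probability at least $\frac12$. Call it $E$, and choose $\theta=\eps$ in the first case and $\theta=-\eps$ in the second.
When the true distribution is $P_\theta$ and $E$ occurs, $I(A)$ covers at least half of $J$, so $R(A)\ge\eps H/2$ by~\eqref{eqn:areas}.

Let $\Lambda$ be the likelihood ratio of the $n$ samples under $P_\theta$ relative to $P_0$. Then $\bE_0[\Lambda]=1$, and by independence,
$$\mathrm{Var}_0(\Lambda)=\left(1+\frac{\eps^2}{q-\tau}+\frac{\eps^2}{1-q-\tau}\right)^n-1\le\left(1+\frac1{36n}\right)^n-1\le e^{1/36}-1<\frac19.$$
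The algorithm's own randomness has the same law under both distributions, so the Cauchy--Schwarz inequality gives
$$\Pr\nolimits_\theta[E]=\Pr\nolimits_0[E]+\mathrm{Cov}_0(\bI_E,\Lambda)\ge\frac12-\frac12\cdot\frac13=\frac13.$$

\paragraph{Choosing the parameters.}
For (a), take $s=0$ and $H=\eps^{p-1}/\max\{\gamma,1\}\le1$. Then $\eps H/2$ is the stated threshold.

For (b), take $s=2\zeta$ and $H=\eps^{p-1}/\gamma\le1/\gamma$.
Both points $a^*\pm\zeta$ lie in $[0,2s+H)$, so~\eqref{eqn:tau} holds.
Since $m\le q(1-q)$, integrating $m$ over the three gaps between the atoms gives
$$0<L^*\le(1-q)\tau s+q(1-q)H+q\tau s\le2\zeta\tau+\frac{q(1-q)}\gamma.$$
Dividing $\eps H/2=\eps^p/(2\gamma)$ by this bound completes the proof.
\end{proof}

\section{Conclusion}

The spectrum of Newsvendor regrets found by Chen and Ma follows from two statistical facts that do not involve $\beta$.
A uniform order statistic lies within about $1/\sqrt n$ of its target, and $n$ coin flips cannot reliably detect a bias much smaller than that.
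Under clustering, an error $\eps$ in the quantile level costs at most about $\eps^p/\gamma$, and a suitably scaled coin shows that it can cost this much.

\end{document}
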